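# Tight Streaming Thresholds for Fair Range k-Median and k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair range clustering selects at most $k$ suppliers, subject to a lower and an upper bound for each of $m$ groups. For the maximum-distance objective, Lu et al. gave a $(3+\epsilon)$-approximation in the one-pass client-first streaming model. We determine what this model permits for sum objectives.

With space polynomial in $k$ and $m$ and polylogarithmic in the input, the approximation threshold is exactly 3 for $k$-median and 9 for $k$-means. Any smaller ratio requires $2^{k^{\Omega(1)}}$ bits, even with unlimited time and randomly ordered suppliers. The group constraints cause this barrier: for every fixed $m$, polynomial space beats these ratios by an absolute constant. If the space may depend arbitrarily on $k$ and $m$, the thresholds are exactly 2 and 5. Both pairs of thresholds also hold for two passes over an arbitrarily ordered stream.

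## 1 Introduction

A set of facilities chosen only for proximity can exclude entire groups of providers. Fair range clustering prevents this by bounding, from both sides, how many facilities each group contributes. When there are too many candidates to store, the algorithm must discard most of them before it knows where each quota is best spent.

Lu, Yue, Wu, Lin and Guo [1] studied this problem for the $k$-supplier objective. In their *client-first* model, all clients are read before any supplier. Their algorithm keeps a few representative clients and, for each of them, the nearest supplier of every group. It achieves ratio $3+\epsilon$, which matches the offline hardness of $k$-supplier [2].

We study the same model for $k$-median and $k$-means. Keeping nearest suppliers again loses a factor of 3 in every distance. For a sum objective this looks wasteful, since serving even a small constant fraction of the clients well would improve the ratio. The usual route to hardness cannot rule this out. It reduces from maximum coverage, and one pass always achieves a constant fraction of the optimal coverage, even under group quotas [3].

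We show that the loss is nevertheless unavoidable. A few late suppliers can use up the quotas of most groups without adding to the optimal cost. We construct a set system in which the remaining groups can serve almost all clients, but only through one hidden family of suppliers. All their other suppliers are concentrated on the same small set of clients. We then determine how the answer changes with fewer groups, more space, or a different arrival order.

### 1.1 Related Work

**Fair range clustering.** Kleindessner et al. [4] studied group quotas on centers, and Hotegni et al. [5] gave offline constant-factor approximations for range constraints and all $\ell_p$ objectives. Cohen-Addad et al. [6] obtained tight parameterized approximations for $k$-median and $k$-means by guessing a client near each center and maximizing a submodular gain. Section 3.3 uses their reduction.

**Large-scale setting.** Streaming algorithms with center quotas have mainly treated the maximum-distance objective [1, 7, 8]. For sum objectives, coresets compress the clients [9, 10] but do not say which suppliers to keep. Goyal et al. [11] obtained ratios $3+\epsilon$ and $9+\epsilon$ for constrained clustering in a constant number of passes, using suppliers close to sampled clients. Our Theorem 1 follows from the same ideas. To our knowledge, no matching lower bound was known.

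**Streaming submodular maximization.** Under a cardinality constraint the one-pass threshold is $1/2$ [12, 13]. Under a matroid of rank $k$, one can achieve $0.3178$ in near-linear space [3] and $1/2-\epsilon$ in space $k^{O(k)}$ [14]; see also the recent work [15]. Our Theorem 5 is a clustering version of the lower bound in [13]. We give a short construction with explicit sets, since a clustering algorithm sees every distance.

**Lower-bound techniques.** Using late input to withdraw most resources is familiar from streaming matching [16] and matroid center [7]. Sets that overlap on a useless common part appear in [17]. Our random-order argument adapts the XOR gadgets of [18], and our two-pass argument is a form of round elimination [19].

### 1.2 Our Contributions

We treat the sum of $p$-th powers of distances for every fixed $p\ge1$.

- **The polynomial-space threshold is $3^p$** (Theorems 1 and 4). Ratio $3^p-\epsilon$ requires $2^{k^{\Omega(1/\log(1/\epsilon))}}$ bits. This lower bound is our main result.
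- **The barrier requires many groups** (Theorem 2). Ratio $3^p-c_p$ is achievable in polynomial space for every fixed $m$, where $c_p>0$ depends only on $p$.
- **The threshold for small $k$ is $(3^p+1)/2$** (Theorems 3 and 5). Any larger ratio takes polylogarithmic space for fixed $k$ and $m$. Any smaller ratio takes linear space for some fixed $k$.
- **The thresholds extend to other orders** (Theorems 6 and 7). The first holds for randomly ordered suppliers. Both hold for two passes over interleaved clients and suppliers, where one pass gives no finite ratio.

## 2 Preliminaries and Problem Formulation

An instance has clients $C$ and suppliers $F$ in a metric space, with $n=|C|+|F|$. Points may be colocated, and nonzero distances lie in $[1,\Delta]$. The suppliers are partitioned into groups $F_1,\dots,F_m$. The problem FR-$k$-CLU is

$$\min_{S\subseteq F}\ \sum_{c\in C}d(c,S)^p\qquad\text{s.t.}\quad |S|\le k,\quad \alpha_l\le|S\cap F_l|\le\beta_l\quad\forall l\in[m].$$

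We assume that the instance is feasible. The cases $p=1$ and $p=2$ are $k$-median and $k$-means. Hidden constants may depend on $p$.

An algorithm knows $k$, the ranges, and upper bounds on $n$ and $\Delta$. With probability at least $3/4$, it must output a feasible subset of $F$ that meets its ratio. Upper bounds count stored points and numbers, and they use only distances between stored points. Lower bounds count bits and allow arbitrary computation. In the hard instances, each point has an $O(\log n)$-bit description from which distances can be computed.

We use two published results.

**Fact 1** [14, Theorem 1.5]. *Monotone submodular maximization under a matroid of rank $k$ has a one-pass $(1/2-\eta)$-approximation in space $O(k^{5k+1}\log(k/\eta)/\eta)$.*

In the problem $\mathrm{CHAIN}_{j+1}(M)$, player $i\le j$ holds $x^i\in\{0,1\}^M$ and player $i+1$ holds an index $\iota_i\in[M]$. The bits $x^i_{\iota_i}$ are promised to be equal. Each player sends one message to the next, and the last must output the common bit. The case $j=1$ is INDEX.

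**Fact 2** [13, Theorem 3.3]. *Every protocol for $\mathrm{CHAIN}_{j+1}(M)$ with success probability $2/3$ has a message of at least $M/(36(j+1)^2)$ bits.*

## 3 Approximation Algorithms for FR-k-CLU

Our algorithms share three stages.

- **Client streaming stage.** Compute a weighted summary $P$ of the clients.
- **Supplier streaming stage.** Retain the first $\min\{k,|F_l|\}$ suppliers of each group, together with those chosen by the rules below.
- **Post-streaming stage.** By exhaustive search, return the feasible set of retained suppliers that is cheapest on $P$.

Write $\mathrm{cost}(S)=\sum_{c\in P}w(c)d(c,S)^p$, where $w$ denotes the weights. The first stage is standard [9, 10].

**Lemma 1.** *One pass over $C$ in space $N=O(k^2\epsilon^{-2}\log^4 n)$ computes a weighted set $P\subseteq C$ with the following property. With probability $0.99$, every set $S$ of at most $k$ input points satisfies $\mathrm{cost}(S)=(1\pm\epsilon)\sum_{c\in C}d(c,S)^p$.*

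It therefore suffices to approximate the optimum on $P$. Fix an optimal solution $O$ for $P$, and let $\mathrm{OPT}=\mathrm{cost}(O)$ and $r(c)=d(c,O)$. Let $P_o$ be the cluster of $o\in O$; the analyses ignore empty clusters. The *leader* $\ell_o$ is the client of $P_o$ closest to $o$, and $\rho_o=r(\ell_o)$.

We write $B(f,s)=\{c\in P:d(c,f)\le s\}$. For $\eta\in(0,1)$, let $\mathcal R$ consist of $0$ and the powers of $1+\eta$ in $[1,4\Delta]$.

**Definition 1.** (Admissible set) A set $S$ of retained suppliers is *admissible* if $|S\cap F_l|\le|O\cap F_l|$ for every $l$.

An admissible set can be padded with retained suppliers until it has the group counts of $O$. Hence each analysis only needs to exhibit a cheap admissible set.

### 3.1 Nearest-Supplier Algorithm

As in [1], retain for every $c\in P$ and every group the supplier of that group nearest to $c$. The later algorithms also apply this rule.

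**Theorem 1.** *FR-$k$-CLU has a one-pass client-first $(3^p+\epsilon)$-approximation in space $O(mk^2\epsilon^{-2}\log^4 n)$.*

### 3.2 Algorithm for Few Groups

We add two retention rules.

**Heaviest balls.** For all $c,\ell\in P$, all $s',s\in\mathcal R$ and every group, consider the suppliers $f$ of that group with $d(c,f)\le s'$ and $d(\ell,f)\le s$. Retain one that maximizes $w(B(f,s))$.

**Capped greedy runs.** A run has a radius $s\in[1,4\Delta]$ that is a power of $1.1$. For each group $l$, it also has a cap $\kappa_l\in\{0,\dots,N\}$ and a threshold

$$\tau_l\in\{2^iw(c):c\in P,\ i\in\mathbb Z,\ |i|\le\log_2(8kN)\}.$$

All clients start unmarked. When $f\in F_l$ arrives, its *cell* is the unmarked part of $B(f,s)$. The run accepts $f$ and marks the cell if the cell has weight at least $\tau_l$ and fewer than $\kappa_l$ suppliers of $F_l$ have been accepted. We execute all runs and retain everything they accept.

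The caps let one of the runs behave as if it knew which clients will turn out to be poorly served.

**Lemma 2.** *Fix a run radius $s$. Let $\emptyset\neq L\subseteq W\subseteq P$, and suppose every ball $B(f,s)$ that meets $L$ lies in $W$. Let $O'$ be at most $k$ suppliers whose balls cover $L$. Then there is a retained set $T$, with $|T\cap F_l|\le|O'\cap F_l|$ for all $l$, whose balls cover a subset of $L$ of weight at least $w(L)^2/(128\,w(W))$.*

The analysis distinguishes two kinds of optimal clusters. For the first kind, a heaviest ball gives a direct gain. The second kind is already served at distance about $3r(c)$ by suppliers chosen for other clusters, so its quota is free to be spent through Lemma 2.

**Theorem 2.** *There is $c_p>0$, depending only on $p$, such that FR-$k$-CLU has a one-pass client-first $(3^p-c_p)$-approximation in space $(k\log n)^{O(m)}\log^2(2\Delta)$.*

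### 3.3 Algorithm for Small k

A *slot* is a triple $(\ell,s,l)\in P\times\mathcal R\times[m]$. A supplier $f$ *fits* it if $f\in F_l$ and $d(\ell,f)\le s$. For each nonempty list of at most $k$ slots, define

$$b(c)=\min_{(\ell,s,l)}\big(d(c,\ell)+s\big),\qquad G(T)=\sum_{c\in P}w(c)\max\{0,\ b(c)^p-d(c,T)^p\}.$$

Here $T$ is a set of fitting supplier–slot pairs. For every list, we use Fact 1 to maximize $G$ subject to at most one pair per slot, and we retain the suppliers found.

**Theorem 3.** *FR-$k$-CLU has a one-pass client-first $\big(\frac{3^p+1}{2}+\epsilon\big)$-approximation in space $(mk\log(n\Delta)/\epsilon)^{O(k)}$.*

## 4 Space Lower Bounds for FR-k-CLU

Our instances are built from set systems on a client set $C_0$. Each set is a supplier at distance 1 from its members and 3 from the other clients. Any two clients are at distance 2, as are any two such suppliers. This defines a metric. A *default* supplier represents the empty set.

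### 4.1 Lower Bound for Many Groups

Let $a$ be even and $t\ge1$. Put $C_0=[a]^{3t}$ and $\zeta=e^{-t/40}$. For $V\subseteq[a]$ of size $a/2$ and $g\in V^t$, define

$$H(V,g)=\{y\in C_0:\text{ the first $t$ entries of $y$ that lie in $V$ are $g_1,\dots,g_t$, in this order}\}.$$

The groups will be indexed by $[a]^t$, and $H(V,g)$ will belong to group $g$.

**Lemma 3.** *There is a family $\mathcal V$ of $M=\lfloor e^{a/400}\rfloor$ subsets of $[a]$, each of size $a/2$, such that every $V\in\mathcal V$ satisfies the following.*

*(i) The sets $H(V,g)$, $g\in V^t$, are disjoint and cover at least $(1-\zeta)|C_0|$ clients.*

*(ii) Choose for each $g\in V^t$ at most one set $H(V_g,g)$, where $V_g\in\mathcal V\setminus\{V\}$ and $g\in V_g^t$. The chosen sets cover at most $2\zeta|C_0|$ clients.*

The reason for (ii) is that a typical client has about $1.5t$ entries in $V$. A client of $H(V_g,g)$ has the $t$ entries of $g$ in $V$, and about half of its other entries, for a total of about $2t$. All the chosen sets thus lie mostly inside one small set of atypical clients.

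**Theorem 4.** *For every $\epsilon\in(0,1/2)$ there is $t=O(\log(1/\epsilon))$ such that, for all large $k$, every one-pass client-first $(3^p-\epsilon)$-approximation for FR-$k$-CLU uses $2^{\Omega(k^{1/t})}$ bits. This holds for $m=k$ groups with ranges $[1,1]$, $\Delta=O(k^3)$ and $n=2^{O(k^{1/t})}$. On these instances the algorithm needs $\Omega(n/k)$ bits.*

### 4.2 Lower Bound for a Single Group

Here the suppliers arrive in $k$ rounds, and each round hides one useful set.

**Lemma 4.** *Let $q\in(0,1/2]$, $k\ge q^{-2}$ and $M\ge2$. There is a client set $C_0$ of size $O_k(\log M)$ with the following property. For each $\iota\in[M]^k$ there are sets $A(i,j)\subseteq C_0$, for $i\in[k]$ and $j\in[M]$, where $A(i,j)$ depends on $\iota$ only through $\iota_1,\dots,\iota_{i-1}$, such that:*

*(i) the sets $A(i,\iota_i)$ cover at least $(1-4q)|C_0|$ clients;*

*(ii) any $k$ or fewer of the other sets cover at most $(1/2+3q)|C_0|$ clients.*

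**Theorem 5.** *For every $\epsilon>0$ there is a constant $k$ such that every one-pass client-first $\big(\frac{3^p+1}{2}-\epsilon\big)$-approximation uses $\Omega(n)$ bits, even for $m=1$ and $\Delta=3$.*

### 4.3 Other Arrival Orders

**Theorem 6.** *Ratio $3^p-\epsilon$ requires $2^{k^{\Omega(1/\log(1/\epsilon))}}$ bits in the client-first model, with $m=k$, even if the suppliers arrive in uniformly random order.*

Lu et al. [1] ask what is possible when clients and suppliers are interleaved. For sum objectives, the thresholds are unchanged once a second pass is allowed.

**Theorem 7.** *Suppose clients and suppliers arrive in an arbitrary order.*

*(i) One pass requires $\Omega(n)$ bits for any finite ratio.*

*(ii) Two passes suffice for Theorems 1–3.*

*(iii) With two passes, ratio $3^p-\epsilon$ still requires $2^{\Omega(k^{1/t})}$ bits, with $t$ as in Theorem 4. Ratio $\frac{3^p+1}{2}-\epsilon$ requires $\Omega(\sqrt n)$ bits for a constant $k$.*

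## 5 Conclusion

In polynomial space, keeping the nearest supplier of each group is an optimal streaming strategy for fair range $k$-median and $k$-means. It ceases to be optimal when the number of groups is fixed. When the space may depend arbitrarily on $k$ and $m$, the thresholds fall from 3 and 9 to 2 and 5.

# Appendix

## A Proofs for the Algorithms

### A.1 Proof of Lemma 1

*Proof.* We first compress a weighted client set $Q$; in this proof, costs are measured on $Q$. Let $A\subseteq Q$ be a cheapest set of at most $k$ clients. Moving each point of $S$ to its nearest client shows that $\mathrm{cost}(A)\le2^p\mathrm{cost}(S)$ whenever $|S|\le k$.

Let $Q_c$ be the $A$-cluster containing $c$, and put

$$\sigma(c)=\frac{w(c)d(c,A)^p}{\mathrm{cost}(A)}+\frac{w(c)}{w(Q_c)},$$

omitting the first term if $\mathrm{cost}(A)=0$. Then $\sum_c\sigma(c)\le k+1$. For $c'\in Q_c$,

$$d(c,S)^p\le3^{p-1}\big(d(c,A)^p+d(c',A)^p+d(c',S)^p\big).$$

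Averaging over $c'$ gives $w(c)d(c,S)^p\le6^p\sigma(c)\,\mathrm{cost}(S)$.

Sample $O(k^2\delta^{-2}\log n)$ clients with probabilities proportional to $\sigma$, and reweight them to make the estimate unbiased. By Chernoff's bound and a union bound over at most $n^k$ sets $S$, all costs are preserved within $1\pm\delta$, except with probability $1/(100n)$. The procedure never looks at a supplier.

Apply it in a binary merge-and-reduce tree with $\delta=\Theta(\epsilon/\log n)$. There are at most $n$ compressions, errors accumulate over $O(\log n)$ levels, and one summary per level is stored. □

### A.2 Proof of Theorem 1

*Proof.* For each $o\in O$, take the supplier in the group of $o$ that is nearest to $\ell_o$. These suppliers form an admissible set. Each $c\in P_o$ is within $r(c)+2\rho_o\le3r(c)$ of it. The space is $O(mN)$. Rescaling $\epsilon$ in Lemma 1 completes the proof. □

### A.3 Proof of Lemma 2

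*Proof.* Let $b_l=|O'\cap F_l|$. Partition $L$ into sets $L_l$, where $L_l$ is covered by the balls of $O'\cap F_l$. If $L_l=\emptyset$, set $\kappa_l=0$ and disregard the group. Otherwise choose

$$\frac{w(L_l)}{8b_l}\le\tau_l\le\frac{w(L_l)}{4b_l}.$$

Such a threshold is available because $w(L_l)$ is between 1 and $N$ times the largest weight in $L_l$.

Put $\theta=w(L)/(8w(W))$. Call an accepted cell *good* if at least a $\theta$ fraction of its weight lies in $L$. Consider the process that uses these thresholds and *stops* group $l$ once it has $b_l$ good cells. This process is one of our runs: let $\kappa_l$ be the number of suppliers accepted from group $l$ if the group stops, and $N$ otherwise. Let $T$ be the suppliers with good cells, so $|T\cap F_l|\le b_l$.

Suppose the sets $L_l$ of the stopped groups have total weight at least $w(L)/2$. Cells are disjoint, so $T$ covers weight at least

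$$\theta\sum_{l\text{ stopped}}b_l\tau_l\ge\frac{\theta\,w(L)}{16}=\frac{w(L)^2}{128\,w(W)}$$

in $L$, as required.

Otherwise, consider a group $l$ that never stops. The ball of each supplier in $O'\cap F_l$ ends with unmarked weight below $\tau_l$. Hence at least three quarters of the weight of $L_l$ is marked. Summing over these groups, weight at least $3w(L)/8$ of $L$ is marked.

Cells that meet $L$ lie in $W$. Those that are not good therefore contain weight at most $\theta w(W)=w(L)/8$ of $L$. So $T$ covers weight at least $w(L)/4$ in $L$, which exceeds the required bound. □

### A.4 Proof of Theorem 2

*Proof.* The heaviest balls take space $O(mN^2|\mathcal R|^2)$. There are $N^{O(m)}\log(2\Delta)$ greedy runs, and each accepts at most $N$ suppliers. This gives the space bound.

If $\mathrm{OPT}=0$, the solution of A.2 has cost zero. Otherwise scale the weights so that $\mathrm{OPT}=1$. Put $c_0=10^{-5}8^{-p}$. Choose $\xi\in(0,1]$ and then $0<\eta\le\xi/250$, depending only on $p$, such that

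$$(3+\xi)^p\le3^p+c_0/2,\qquad(3+3\eta)^p\le3^p+\xi/48.$$

Let $s_o$ be the least element of $\mathcal R$ that is at least $(1+\eta)\rho_o$. Then $s_o\le(1+\eta)^2\rho_o\le1.01\rho_o$. The *core* of $o$ is $\{c\in P_o:r(c)\le s_o\}$. The *share* of a client set is the sum of $w(c)r(c)^p$ over it.

**A partial solution.** Start with $S=\emptyset$ and process the centers in increasing order of $\rho_o$. *Skip* $o$ if every $c\in P_o$ satisfies $d(c,S)\le(3+\xi)r(c)$.

Otherwise take a client $c\in P_o$ that violates this inequality, and let $s'\in\mathcal R$ satisfy $r(c)\le s'\le(1+\eta)r(c)$. Let $f_o$ be the heaviest-ball supplier for $(c,\ell_o,s',s_o)$ in the group of $o$. We *replace* $o$ by adding $f_o$ to $S$. Since $o$ was a candidate, $B(f_o,s_o)$ weighs at least as much as the core of $o$. Every $x\in P_o$ now satisfies

$$d(x,S)\le r(x)+\rho_o+s_o\le(3+3\eta)r(x).\tag{1}$$

Just before $f_o$ is added, every $x\in B(f_o,s_o)$ satisfies

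$$d(x,S)\ge d(c,S)-s'-s_o>(2+\xi-\eta)\rho_o-s_o\ge(1+\xi/2)s_o.\tag{2}$$

The last step uses $\rho_o\ge(1-2\eta)s_o$. Earlier balls have radius at most $s_o$, so (2) shows that the balls $B(f_o,s_o)$ are pairwise disjoint. Moreover,

$$3r(x)\ge(1+\xi/8)s_o\qquad\text{for all }x\in B(f_o,s_o).\tag{3}$$

Indeed, if $x$ belongs to an earlier cluster, then $(3+\xi)r(x)\ge d(x,S)$ and (3) follows from (2). Otherwise $r(x)\ge\rho_o\ge s_o/1.01$.

Let $S_1$ be the final set and put $D(c)=d(c,S_1)$. Then $S_1$ is admissible, and $D(c)\le(3+\xi)r(c)$ for all $c$. One of the following three cases holds.

**Case 1: clients outside the cores have share at least $1/3$.** Such a client $c\in P_o$ has $r(c)+2\rho_o\le(3-\eta)r(c)$. The solution of A.2 therefore costs at most $3^p-\eta/3$.

**Case 2: the cores of replaced centers have share at least $1/3$.** For each skipped center, add its supplier from A.2 to $S_1$. The result is admissible, and by (1) it serves every client $x$ within $(3+3\eta)r(x)$. A client of $B(f_o,s_o)$ is served within $s_o$. By (3), this saves at least $\xi s_o^p/8$ per unit weight. The balls are disjoint and at least as heavy as the cores, so the cost is at most

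$$(3+3\eta)^p-\xi/24\le3^p-\xi/48.$$

**Case 3: the cores of skipped centers have share at least $1/3$.** Call a client of these cores *poor* if $D(c)>2.8\,r(c)$. If the clients of these cores that are not poor have share at least $1/6$, then

$$\mathrm{cost}(S_1)\le(3+\xi)^p-1/30\le3^p-c_0/2.$$

So assume that the poor clients have share at least $1/6$. Their centers have $\rho_o>0$. For a power $s$ of $1.1$, let $O_s$ be the skipped centers with $s/1.1<s_o\le s$. Let $L_s$ be their poor clients, and put $W_s=\{c:D(c)\ge s/2\}$.

The balls of radius $s$ around $O_s$ cover $L_s$. Every $c\in L_s$ has $D(c)>2.8s/(1.1\cdot1.01)>2.5s$. Hence every ball of radius $s$ that meets $L_s$ lies in $W_s$.

Lemma 2 now gives a set $T_s$ for each nonempty $L_s$. The union of $S_1$ and all the sets $T_s$ is admissible. Each client of $L_s$ covered by $T_s$ saves at least $s^p$ per unit weight, and the sets $L_s$ are disjoint. By Cauchy–Schwarz, the total saving is at least

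$$\sum_s\frac{s^pw(L_s)^2}{128\,w(W_s)}\ge\frac{\big(\sum_ss^pw(L_s)\big)^2}{128\sum_ss^pw(W_s)}.$$

The numerator is at least $1/36$. Summing a geometric series and using $D\le4r$ gives

$$\sum_ss^pw(W_s)\le11\sum_cw(c)\big(2D(c)\big)^p\le11\cdot8^p.$$

The saving is thus at least $c_0$, and the cost is at most $3^p-c_0/2$.

In every case, some admissible set beats $3^p$ by a constant depending only on $p$. It remains to apply Lemma 1 with a sufficiently small constant $\epsilon$. □

### A.5 Proof of Theorem 3

*Proof.* Each summand of $G$ is a maximum of nonnegative numbers indexed by $T$, so $G$ is monotone and submodular. The constraint is a partition matroid of rank at most $k$. There are at most $(mN|\mathcal R|+1)^k$ lists, which gives the space bound for $\eta=\Theta(\epsilon)$.

Consider the list with one slot for each $o$, formed by $\ell_o$, the value $\rho_o$ rounded up to $\mathcal R$, and the group of $o$. For this list, $b(c)\le(3+\eta)r(c)$. Put $Z=\sum_cw(c)b(c)^p$. Assigning each $o$ to its own slot has gain at least $Z-\mathrm{OPT}$. Fact 1 therefore returns $T$ with $G(T)\ge(1/2-\eta)(Z-\mathrm{OPT})$.

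Fill each empty slot $(\ell,s,l)$ with the supplier of $F_l$ nearest to $\ell$, which fits the slot. The resulting set is admissible and serves each $c$ within $\min\{b(c),d(c,T)\}$. Its cost is at most

$$Z-G(T)\le\big((\tfrac12+\eta)(3+\eta)^p+\tfrac12\big)\mathrm{OPT}.\qquad\square$$

## B Proofs for the Lower Bounds

### B.1 Proof of Lemma 3

*Proof.* Fix $V$ and let $V'$ be a uniformly random subset of size $a/2$. By Hoeffding's inequality for sampling without replacement, $|V\setminus V'|<0.45\cdot a/2$ has probability at most $e^{-a/400}$. Greedy selection thus gives $M$ sets with $|V\setminus V'|\ge0.45\cdot a/2$ for all distinct $V,V'$.

(i) A client with at least $t$ entries in $V$ lies in exactly one set $H(V,g)$, and the other clients lie in none. For a uniform client, the number of entries in $V$ is $\mathrm{Bin}(3t,1/2)$. It is below $t$ with probability at most $e^{-t/6}\le\zeta$.

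(ii) Let $J$ be the set of clients with at least $1.7t$ entries in $V$. Hoeffding's inequality gives

$$|J|/|C_0|\le\exp\big(-2(0.2t)^2/(3t)\big)\le\zeta.$$

Let $V'\neq V$ and $g\in(V\cap V')^t$. Draw $y$ uniformly from $H(V',g)$, and condition on the positions of its first $t$ entries in $V'$. These $t$ entries lie in $V$. The other $2t$ entries are independent. They are uniform on $[a]\setminus V'$ before the last of these positions, and uniform on $[a]$ after it. Each therefore lies in $V$ with probability at least $0.45$.

If $y\notin J$, fewer than $0.7t$ of these $2t$ entries lie in $V$, although the expected number is at least $0.9t$. Hence

$$\Pr[y\notin J]\le\exp\big(-2(0.2t)^2/(2t)\big)\le\zeta.$$

For fixed $V'$, the $(a/2)^t$ sets $H(V',\cdot)$ are disjoint and have equal size. Thus

$$|H(V',g)\setminus J|\le\zeta|C_0|/(a/2)^t.$$

Summing over at most $(a/2)^t$ chosen sets and adding $|J|$ proves (ii). □

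### B.2 Proof of Theorem 4

*Proof.* Choose $t=O(\log(1/\epsilon))$ so that

$$3^p(1-102\zeta)>(3^p-\epsilon)(1+3^p\zeta).\tag{4}$$

Let $a$ be the largest even integer with $a^t\le k$. Create one group for each $g\in[a]^t$, and add further groups to reach $k$. Every group has range $[1,1]$ and contains a default supplier.

The clients are $C_0$ and $a^t-(a/2)^t$ *remote* clients. Each remote client is at distance $\Delta=3|C_0|$ from every point not colocated with it.

We reduce from INDEX. Alice holds $x\in\{0,1\}^{\mathcal V}$ and Bob holds $V\in\mathcal V$.

1. Alice streams the clients and the default suppliers. For each $V'$ with $x_{V'}=1$ and each $g\in(V')^t$, she streams $H(V',g)$ as a supplier of group $g$. She sends the algorithm's memory to Bob.
2. Bob matches the remote clients bijectively to the groups $g\in[a]^t\setminus V^t$. At each remote client, he streams one supplier of the matched group.
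3. Bob answers 1 exactly when the output contains a *planted* supplier, meaning one of the form $H(V,g)$.

If $x_V=0$, no planted supplier exists, so a successful run yields the answer 0.

Suppose $x_V=1$. The planted suppliers and Bob's suppliers, with defaults for the additional groups, form a feasible solution. By Lemma 3(i), it costs at most $(1+3^p\zeta)|C_0|$.

Now consider a feasible solution with no planted supplier. If it omits one of Bob's suppliers, it costs at least $\Delta^p\ge3^p|C_0|$. Otherwise, Bob's suppliers exhaust the quotas of all groups in $[a]^t\setminus V^t$. By Lemma 3(ii), the solution then costs at least $3^p(1-2\zeta)|C_0|$. By (4), it is not a $(3^p-\epsilon)$-approximation. A successful run therefore yields the answer 1.

By Fact 2, the algorithm uses $\Omega(M)=2^{\Omega(k^{1/t})}$ bits. Finally, $|C_0|\le k^3$ and $n=O(kM)$. □

### B.3 Proof of Lemma 4

*Proof.* Take a set $X$ of *seats* and subsets $X_{i,j}$, for $i\in[k]$ and $j\in[M]$, with the following property. For any $2k$ or fewer of these subsets, the membership pattern of a uniform seat is within total variation distance $q/k$ of independent Bernoulli$(q)$ bits. Random subsets have this property for some $|X|=O_k(\log M)$, by Hoeffding's inequality and a union bound over collections and patterns.

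Let $|C_0|=\lceil(qk+2)|X|\rceil$, and place a distinct client in every seat. In round $i$, let $A(i,j)$ be the current occupants of $X_{i,j}$. After the round, replace the occupants of $X_{i,\iota_i}$ by unused clients, following a fixed rule. Every $X_{i,j}$ has size $(q\pm q/k)|X|$, so there are enough clients.

(i) The sets $A(i,\iota_i)$ are disjoint and have total size at least $(qk-q)|X|$. They miss at most $4|X|$ clients. Since $|C_0|\ge qk|X|\ge|X|/q$, this is at most $4q|C_0|$.

(ii) List the chosen pairs $(i,j)$ together with the $k$ pairs $(i,\iota_i)$ in order of rounds, placing $(i,\iota_i)$ last in its round. The list has length $h\le2k$. Give position $u$ the sign $\sigma_u=+1$ if it is a chosen pair, and $\sigma_u=-1$ otherwise.

For a seat $x$, keep the positions whose subset contains $x$. The number of covered occupants of $x$ equals the number of maximal runs of $+1$ in this subsequence. This number is at most $k$. It is also at most $1+Y/2$, where $Y$ counts the sign changes.

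If positions are kept independently with probability $q$, then

$$\mathbb E[Y]=\sum_{u<v}q^2(1-q)^{v-u-1}\,\frac{1-\sigma_u\sigma_v}{2}.$$

The matrix $\big((1-q)^{|u-v|}\big)_{u,v}$ is positive semidefinite, being the covariance matrix of a stationary symmetric two-state Markov chain. Hence $\sum_{u<v}(1-q)^{v-u}\sigma_u\sigma_v\ge-h/2$. It follows that

$$\mathbb E[Y]\le\frac{qh}{2}+\frac{q^2h}{4(1-q)}\le qk(1+q).$$

Passing from independent bits to a uniform seat changes the expected number of runs by at most $k\cdot q/k\le1$. The number of covered clients is therefore at most

$$\big(2+qk(1+q)/2\big)|X|\le(1/2+3q)|C_0|.\qquad\square$$

### B.4 Proof of Theorem 5

*Proof.* We reduce from $\mathrm{CHAIN}_{k+1}(M)$, with $k=\lceil q^{-2}\rceil$ and one group of range $[0,k]$. The first player streams $C_0$ and a default supplier. Player $i\le k$ streams the suppliers $A(i,j)$ with $x^i_j=1$. Each player forwards the memory and all indices known so far. The last player answers 1 exactly when the output contains a *planted* supplier $A(i,\iota_i)$.

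If the common bit is 0, no planted supplier exists. If it is 1, Lemma 4 shows that the optimum is at most $(1+4q\cdot3^p)|C_0|$. It also shows that every solution without a planted supplier costs at least $\big(\frac{3^p+1}{2}-3q\cdot3^p\big)|C_0|$.

For a sufficiently small constant $q$, the protocol is therefore correct whenever the algorithm succeeds. The indices take $O(k\log M)$ bits, so Fact 2 gives a space bound of $\Omega(M)=\Omega(n)$. □

### B.5 Proof of Theorem 6

*Proof.* Choose $t$ as in (4), and put $R=\lceil\zeta^{-2}\ln(100a^t)\rceil$. For each $g\in[a]^t$, create groups $(g,j,b)$ for $0\le j\le R$ and $b\in\{0,1\}$. Identify $(g,R,1)$ with group $g$. All ranges are $[0,1]$, and $k=m=2(R+1)a^t$. This is at most $a^{t+1}$ for large $a$. Other values of $k$ are handled by adding unused groups.

**The instance.** Choose $V\in\mathcal V$ uniformly. Include the clients $C_0$ and all suppliers $H(V',g)$ for $V'\in\mathcal V$. The ambient metric contains $100k$ copies of each such supplier. The input contains one independently and uniformly chosen copy, whose number we call its *tag*.

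Independently for each $g$, choose bits $z_{g,1},\dots,z_{g,R}$ uniformly, subject to their parity being 1 exactly when $g\notin V^t$. Add a chain of remote clients, placed as in B.2:

- A head client has one colocated supplier, in group $(g,0,0)$.
- For $j<R$ and $b\in\{0,1\}$, client $c_{g,j,b}$ has two colocated suppliers. One is in group $(g,j,b)$. The other, its *link*, is in group $(g,j+1,b\oplus z_{g,j+1})$.

Suppose all these clients are served at distance zero. The head uses group $(g,0,0)$, which forces $c_{g,0,0}$ to use its link, and so on along the chain. The last link uses group $(g,R,\bigoplus_jz_{g,j})$. Conversely, this choice is feasible, because the other clients of the chain can use their own groups. Thus group $g$ is forced exactly when $g\notin V^t$, and the optimum is at most $(1+3^p\zeta)|C_0|$.

**The order.** Give the suppliers independent uniform arrival times in $[0,1]$. Call a supplier *late* if its time exceeds $1-\zeta$, and *early* otherwise. Each of the following events has probability at least $0.99$:

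- Every chain has a bit whose two links are both late. This follows from the choice of $R$.
- The late planted suppliers cover at most $100\zeta|C_0|$ clients. This follows from Markov's inequality.

**The memory.** Fix the algorithm's coins, and fix arrival times for which the first event holds. Let $z'$ denote the bits that affect early links. Each chain has a bit missing from $z'$, so $z'$ is independent of $V$.

Let $Z_{V'}$ denote the tags of the early suppliers $H(V',\cdot)$. Let $\mu$ be the $s$-bit memory after all early suppliers have arrived. The variables $Z_{V'}$ are independent given $z'$, so $\sum_{V'}I(\mu;Z_{V'}\mid z')\le s$. Since $V$ is uniform and independent of the early stream,

$$I(\mu;Z_V\mid V,z')\le s/M.$$

Given $V$ and $z'$, the late stream is independent of the early tags. By Pinsker's inequality, up to total variation distance $\sqrt{s/M}$, the output is independent of $Z_V$ given $V$. It names at most $k$ suppliers. Hence it contains an early planted supplier with probability at most $1/100+\sqrt{s/M}$.

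Suppose the output contains no early planted supplier and the second event holds. As in B.2, a feasible output then costs at least $3^p(1-102\zeta)|C_0|$, which by (4) misses the ratio. The success probability is thus at most $0.03+\sqrt{s/M}$. This forces $s=\Omega(M)=2^{\Omega(k^{1/(t+1)})}$. □

### B.6 Proof of Theorem 7

*Proof.* (i) Take $k=m=1$ on the real line and reduce from INDEX. Alice streams the supplier $0$ and each supplier $i$ with $x_i=1$. Bob streams one client at $\iota$. If $x_\iota=1$, the optimum is zero and the output must be $\iota$. If $x_\iota=0$, that output is invalid.

(ii) Read the clients in the first pass and the suppliers in the second.

(iii) In B.2 and B.4, the clients are fixed, and the answer is determined by whether the output contains a planted supplier. We convert a two-pass algorithm with $s\le M/400$ bits into a protocol for the same communication problem.

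Fix any distribution on the players' inputs. Take $M$ copies of the metric at mutual distance $\Delta$, sharing the same groups and ranges. Stream independent supplier sequences $X_1,\dots,X_M$ drawn from this distribution, one per copy. Then stream the clients of a single uniformly chosen copy $j$. Suppliers of other copies are at the maximum distance from all clients, so the cost bounds of B.2 and B.4 still apply. Fix the algorithm's coins so that it errs with probability at most $1/4$.

Let $\mu$ be the memory after the first pass has read $X_M$. By the chain rule,

$$I(\mu;X_j\mid j,X_{<j})\le s/M.$$

The players sample $(j,X_{<j},\mu)$ with public coins and use their own input as $X_j$. By Pinsker's inequality, the resulting law of $(j,X_{\le j},\mu)$ is within total variation distance $1/20$ of the true law.

The public sample determines the memory just before $X_j$ in each of the two passes. The players feed $X_j$ to both passes at once, forwarding $2s$ bits and the indices. Let $\mu'$ be the first-pass memory after $X_j$.

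Under the true law, the conditional distribution of $X_{>j}$ given $(j,X_{\le j},\mu)$ depends only on $(j,\mu',\mu)$. The last player samples from it, finishes the second pass, and reads off the answer. If this conditional distribution is undefined, the player answers arbitrarily. The total error is at most $1/4+1/20$.

The input distribution was arbitrary, so the minimax theorem gives a public-coin protocol with worst-case error $0.3$. Newman's theorem [20] removes the public coins, adding $O(\log(kM))$ bits and keeping the error at most $1/3$. Fact 2 now gives $s=\Omega(M)$ for both reductions, since $k$ is constant in the second. The new streams have length $O(kM^2)$, which yields both bounds. □

## C Limitations and Future Work

**Limitations.** Our results concern space. The post-streaming search takes time exponential in $k$. The constant $c_p$ in Theorem 2 is very small and serves only to separate few groups from many. All results assume disjoint groups.

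**Future work.** For fixed $m$, we place the polynomial-space threshold between $(3^p+1)/2$ and $3^p-c_p$, but we do not determine it. For many groups and ratios strictly between the two thresholds, the exponent of the space bound lies between $k^{\Omega(1)}$ and $O(k\log(mk\log(n\Delta)))$. It also remains open whether the guarantee of Theorem 1 can be achieved in polynomial time.
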